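# Exact Leverage Scores in Two-dimensional Autoregressive Models in Fewer Operations than the Design Has Entries, for Large Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage scores of a two-dimensional autoregressive model are used to subsample an image and to detect anomalous pixels. For $N$ pixels and $d$ lags, Huang et al. (2025) approximate the scores of $d$ nested sub-models in $O(Nd^2+d^4\log d/\varepsilon^2)$ operations. Their error bound grows with the condition number and with the number of lags. We remove the error and lower the dependence on $d$ of the leading term. We assume that the design has full column rank and that the lags fill at least a quarter of their window, and we count exact arithmetic operations.

For every such image, a deterministic algorithm computes all scores of any one sub-model exactly in $O(Nd^{0.815}+d^{C})$ operations, where $C$ is an absolute constant. For large images this is polynomially less than $Nd$, the size of the design. The scores of all sub-models together take $O(Nd\log d+d^3)$ operations.

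A second algorithm takes $O(N\sqrt d\log d+d^3)$ operations when the two orders are comparable and the lags are listed row by row. Its relative error is at most twice the product of two boundary effects. For a centered Gaussian image with well-conditioned covariance that is large relative to the window, this error is $O(d/N)$ with high probability. Both algorithms return the exact least squares coefficients.

**Keywords:** Displacement rank; Least squares; Rectangular matrix multiplication; Weighted convolution

## 1 Introduction

A two-dimensional (2D) autoregressive (AR) model regresses each pixel of an image on the pixels in a surrounding window. Such models are used in texture analysis, restoration and anomaly detection. For anomaly detection, the object of interest is the *leverage map*, which assigns to each pixel the leverage score of its window.

With $N$ pixels and $d$ lags, the design matrix has up to $Nd$ entries, and a standard least squares fit costs $O(Nd^2)$ operations. Yet the image and its leverage map contain only $O(N)$ numbers. It is therefore natural to ask whether the exact map can be found at a cost below the size of the design.

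Earlier work has concentrated on randomized approximation. Random projections give scores with relative error $\varepsilon$ for a general matrix (Drineas et al., 2012; Clarkson and Woodruff, 2013). Combined with fast matrix multiplication, they do so in time nearly linear in $Nd$ for tall matrices (Woodruff and Yasuda, 2025). Shi and Woodruff (2019) observed that projections of an autoregressive design can be computed by the fast Fourier transform (FFT). Their technique gives one map in $\widetilde O(N/\varepsilon^2)+\mathrm{poly}(d/\varepsilon)$ operations, where $\widetilde O$ hides logarithms. This is no better than $Nd$ once $\varepsilon\le d^{-1/2}$.

Another line of work adds one lag at a time and estimates each new residual from a subsample (Eshragh et al., 2022, 2023). Huang et al. (2025) developed this approach for 2D AR models. Their Theorem 1 states that, with high probability, the scores of the sub-model with $t$ lags satisfy

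$$
\frac{|\hat l_t-l_t|}{l_t}\le\bigl(1+3\eta_{t-1}\kappa_t^2\bigr)(t-1)\sqrt\varepsilon, \tag{1}
$$

and that the coefficients have relative error at most $\eta_t\sqrt\varepsilon$. Here $\kappa_t$ is the condition number of the design, and $\eta_t$ is $\kappa_t$ times a data-dependent factor. Their recursion costs $O(Nd^2+d^4\log d/\varepsilon^2)$ operations.

In this paper we replace the right side of (1), the coefficient error and the failure probability by zero. We assume full column rank and a support that fills at least a quarter of its window. Our main result is that any one leverage map can be computed exactly in $O(Nd^{0.815}+d^C)$ arithmetic operations. To our knowledge, no earlier exact method for general 2D images has a leading term $Nd^{1-c}$ with $c>0$. We also give a simpler algorithm whose error comes only from the image boundary. Table 1 compares the bounds.

**Table 1.** Leading terms, omitting logarithms and additive terms polynomial in $d$ and $1/\varepsilon$. The last row assumes comparable orders, lags listed row by row, and a sufficiently large centered Gaussian image whose covariance has condition number at most $\chi$.

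| Method | Maps | Relative error | Cost |
|---|---|---|---|
| Huang et al. (2025) | all $d$ | (1), with high probability | $Nd^2$ |
| Random projection with FFT | one | $\varepsilon$, with high probability | $N/\varepsilon^2$ |
| Theorem 1(a) | one | $0$ | $Nd^{0.815}$ |
| Theorem 1(b) | all $d$ | $0$ | $Nd$ |
| Theorems 2 and 3 | one | $O(\chi^2d/N)$, with high probability | $N\sqrt d$ |

The exact algorithm works on tiles of the image. In the Fourier domain, the leverage map of a tile is a convolution in which every term carries its own weight. We compute partial sums for many tiles with a single polynomial multiplication. This creates unwanted products between different tiles. We arrange the tiles so that the same unwanted products recur many times, which makes them cheap to subtract.

The ingredients have earlier sources. Merging products and correcting afterwards is the trilinear aggregation of Pan (1980). Our arrangement of tiles is related to the induced matchings of Alon et al. (2012). We separate the outputs with the sphere construction of Behrend (1946), combined with tangent hyperplanes as in Beker (2024). That step was suggested by a separation argument that we recall from a 2026 OpenAI preprint on matrix multiplication. The second algorithm uses displacement rank (Kailath et al., 1979).

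The possibility of a polynomial saving was suggested by the recent algorithms for hypercliques and $k$-wise matrix products (Alman et al., 2026; Chan et al., 2026; Fischer, 2026; arXiv:2612.27091). Our partial sums are three-wise products, so those algorithms may also give an exponent below one. We use none of their results. We have not compared our proof with theirs in detail, and we claim no priority for the aggregation mechanism itself. Our exponent relies on a feature of convolution: one set of correction products serves a whole family of three-wise products.

Section 2 fixes notation. Section 3 develops the algorithms, and Section 4 states their guarantees. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

Bold letters denote vectors and matrices, and $\star$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $[k]=\{1,\dots,k\}$, $e_1=(1,0)$ and $e_2=(0,1)$.

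Costs count exact arithmetic operations and comparisons, with roots of unity available as constants. The optional random step of Algorithm 2 also uses square roots and Gaussian draws. We fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

### 2.1 Two-dimensional autoregressive model

The image is a real array $(y_z)$ on $[m]\times[n]$, extended by zero to $\mathbb Z^2$, and $N=mn$. The orders $p,q\ge1$ satisfy $m>2p$ and $n>2q$. The window is

$$W=\{-p,\dots,p\}\times\{-q,\dots,q\}.$$

The support $L=\{u_1,\dots,u_d\}\subseteq W\setminus\{0\}$ is listed in an arbitrary order. The fitted model is

$$
y_z=\sum_{u\in L}\phi_u\,y_{z+u}+\text{noise},\qquad z\in\Omega=I_1\times I_2,
$$

where $I_1=\{p+1,\dots,m-p\}$ and $I_2=\{q+1,\dots,n-q\}$.

We assume throughout that $|W|\le4d$. Both the full support and the causal support of Huang et al. (2025) satisfy this. It implies $d\ge3$ and $pq\le d\le9pq$. Only Theorem 3 assumes a distribution for the image.

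### 2.2 Leverage score

Put

$$
\mathbf x_z=(y_{z+u_1},\dots,y_{z+u_d})^T,\qquad
\mathbf G=\sum_{z\in\Omega}\mathbf x_z\mathbf x_z^T,\qquad
\mathbf r=\sum_{z\in\Omega}\mathbf x_zy_z .
$$

**Definition 1 (Sub-model).** Suppose that $\mathbf G$ is nonsingular. Sub-model $t$ uses the lags $L_t=\{u_1,\dots,u_t\}$. Let $\mathbf x_{t,z}$, $\mathbf G_t$ and $\mathbf r_t$ be the corresponding leading blocks. Its leverage scores and least squares coefficients are

$$
l_t(z)=\mathbf x_{t,z}^T\mathbf G_t^{-1}\mathbf x_{t,z}\quad(z\in\Omega),\qquad
\boldsymbol\beta_t=\mathbf G_t^{-1}\mathbf r_t .
$$

These are the scores in (1). For a finitely supported matrix $\mathbf K$ indexed by lags, define the sliding form

$$
\mathcal Q_{\mathbf K}(z)=\sum_{u,v}K(u,v)\,y_{z+u}\,y_{z+v}.
$$

Then $l_t=\mathcal Q_{\mathbf K}$ for $\mathbf K=\mathbf G_t^{-1}$.

### 2.3 Standard tools

**(F1)** A filter supported in an $O(p)\times O(q)$ rectangle can be applied to the image in $O(N\log d)$ operations, by FFTs on tiles. In the same way, for an $a\times b$ rectangle $B$, all sums $\sum_{z\in B}y_zy_{z+h}$ with $h\in W+W$ can be computed in $O((a+p)(b+q)\log d)$ operations.

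**(F2)** For $d\times d$ matrices, inversion, triangular factorization of a positive definite matrix, and rank factorization each take $O(d^\omega)$ operations (Bunch and Hopcroft, 1974; Ibarra et al., 1982).

**(F3)** For each $\eta>0$ there is an integer $k$ such that a matrix product with dimensions $a,a,a^k$, in any order, takes $O(a^{k+1+\eta})$ operations (Lotti and Romani, 1983). By cutting into blocks, a product with dimensions $a,b,B$, in any order and with $a\le b$, takes $O((B+a^k)\,b\,a^\eta)$ operations.

**(F4)** If $\mathbf A$ is symmetric, $\boldsymbol\zeta$ is a standard Gaussian vector and $\tau>0$, then

$$
|\boldsymbol\zeta^T\mathbf A\boldsymbol\zeta-\operatorname{tr}\mathbf A|\le2\|\mathbf A\|_F\sqrt\tau+2\|\mathbf A\|\tau
$$

with probability at least $1-2e^{-\tau}$ (Boucheron et al., 2013, Example 2.12).

## 3 Main algorithm

Neither algorithm forms the design matrix. Both begin by computing $\mathbf G$ and $\mathbf r$ directly from the image, as described in Lemma 1 of the Appendix.

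### 3.1 Exact leverage scores

Let $\mathbf F=(\mathbf f_1,\dots,\mathbf f_d)$ be the unit upper triangular matrix for which $\mathbf F^T\mathbf G\mathbf F=\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Taking leading blocks gives $\mathbf G_t^{-1}=\mathbf F_t\boldsymbol\Lambda_t^{-1}\mathbf F_t^T$. Starting from zero, and padding coefficient vectors with zeros, we obtain

$$
l_t(z)=l_{t-1}(z)+\frac{(\mathbf f_t^T\mathbf x_z)^2}{\lambda_t},\qquad
\boldsymbol\beta_t=\boldsymbol\beta_{t-1}+\frac{\mathbf f_t^T\mathbf r}{\lambda_t}\,\mathbf f_t. \tag{2}
$$

The first identity is Proposition 1 of Huang et al. (2025), with the residual written as a filtered image. The first $t-1$ entries of $-\mathbf f_t$ are the coefficients of their auxiliary regression of lag $t$ on the earlier lags.

Recursion (2) needs $d$ filtered images to reach $l_d$. To do better, we evaluate the sliding form directly.

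Let $P\in[4p,8p)$ and $Q\in[4q,8q)$ be powers of two. Put $\Gamma=\mathbb Z_P\times\mathbb Z_Q$ and $D=PQ=\Theta(d)$. A $P\times Q$ tile contains $(P-2p)(Q-2q)\ge D/4$ complete windows. Thus $O(N/D)$ overlapping tiles account for all of $\Omega$.

On one tile, write $y_z=\sum_{\xi\in\Gamma}w(\xi)\psi_\xi(z)$, where the $\psi_\xi$ are the characters of $\Gamma$. At the center of each complete window we have $\mathcal Q_{\mathbf K}(z)=\sum_\gamma c(\gamma)\psi_\gamma(z)$, where

$$
c(\gamma)=\sum_{\xi+\xi'=\gamma}\mu(\xi,\xi')\,w(\xi)\,w(\xi'),\qquad
\mu(\xi,\xi')=\sum_{u,v}K(u,v)\,\psi_\xi(u)\,\psi_{\xi'}(v). \tag{3}
$$

The weighted convolution (3) has $D^2$ terms. The next proposition shows that about $D^2$ products suffice for polynomially many tiles together. Define

$$
\alpha_0=\frac1{\log_2(8-4\sqrt2)}=0.8140\ldots
$$

**Proposition 1 (Batched Weighted Convolution).** *There are integers $J$ and $R$ with*

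$$
\tfrac12D^{1-\alpha_0}\le J\le D^{1-\alpha_0},\qquad D^2\le R\le D^2\,2^{O(\sqrt{\log D})},
$$

*for which the following holds. Given any $\mu:\Gamma^2\to\mathbb C$, one can construct matrices $\mathbf A,\mathbf B\in\mathbb C^{R\times JD}$ and $\mathbf C\in\mathbb C^{JD\times R}$, deterministically and in $D^{O(1)}$ operations, such that*

$$
\mathbf c=\mathbf C\bigl((\mathbf A\mathbf w)\star(\mathbf B\mathbf w)\bigr).
$$

*Here $\mathbf w$ stacks any $J$ inputs $w_1,\dots,w_J$, and $\mathbf c$ stacks their outputs under (3).*

The three matrices are large, but they are the same for every batch. By (F3), applying them to many batches costs little more than $R$ operations per batch.

> **Algorithm 1.** Exact 2D AR leverage scores
>
> **Input:** The image, the order $(p,q)$, the ordered support $L$, and an index $t$.
>
> *Step 1.* Compute $\mathbf G$, $\mathbf r$, $\mathbf F$, $\boldsymbol\Lambda$ and the coefficients in (2).
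>
> *Step 2.* Form $\mu$ from $\mathbf K=\mathbf G_t^{-1}$, and construct $\mathbf A,\mathbf B,\mathbf C$.
>
> *Step 3.* Apply the FFT to each tile. Stack the results, $J$ tiles per column, in a matrix $\mathbf Z$. Pad the last column with zeros.
>
> *Step 4.* Compute $\mathbf C\bigl((\mathbf A\mathbf Z)\star(\mathbf B\mathbf Z)\bigr)$ using (F3).
>
> *Step 5.* Apply the inverse FFT to each output tile, and keep the values at the centers of complete windows.
>
> **Output:** The map $l_t$ and the coefficients of all sub-models.

### 3.2 Approximate leverage scores

If $\mathbf G$ were invariant under a shift of the lags, neighboring scores would differ by a quadratic form of low rank. The next proposition makes this precise.

**Proposition 2 (Spatial Recursion).** *Let $\mathbf T$ be positive definite and indexed by a finite set $S\subset\mathbb Z^2$, and let $e\in\{e_1,e_2\}$. Put $S'=\{u\in S:u+e\in S\}$, and let $k$ be the rank of*

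$$\bigl(T(u+e,v+e)-T(u,v)\bigr)_{u,v\in S'}.$$

*Extend $\mathbf K=\mathbf T^{-1}$ by zero, and set $K'(u,v)=K(u,v)-K(u+e,v+e)$. Then*

$$
\mathcal Q_{\mathbf K}(z)-\mathcal Q_{\mathbf K}(z-e)=\mathcal Q_{\mathbf K'}(z),\qquad
\operatorname{rank}\mathbf K'\le2|S\setminus S'|+k. \tag{4}
$$

For $\mathbf T=\mathbf G$, the image boundary can make $k$ of order $d$. We therefore add the windows that overhang the boundary. With complements taken in $\mathbb Z$, let

$$
\mathbf H=\sum_{z\in I_1\times I_2^c}\mathbf x_z\mathbf x_z^T,\qquad
\mathbf V=\sum_{z\in I_1^c\times I_2}\mathbf x_z\mathbf x_z^T .
$$

Adding either matrix restores shift invariance in one direction, but it also changes the scores. We cancel the first-order change by inclusion and exclusion:

$$
\mathbf M_t=(\mathbf G_t+\mathbf H_t)^{-1}+(\mathbf G_t+\mathbf V_t)^{-1}-(\mathbf G_t+\mathbf H_t+\mathbf V_t)^{-1}. \tag{5}
$$

> **Algorithm 2.** Boundary-corrected 2D AR leverage scores
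>
> **Input:** As in Algorithm 1, together with a number of probes $s\in\{0,\dots,d\}$.
>
> *Step 1.* Compute $\mathbf G,\mathbf H,\mathbf V,\mathbf r,\mathbf F,\boldsymbol\Lambda$ and the coefficients in (2).
>
> *Step 2.* For the three inverses in (5), take $e=e_2,e_1,e_2$ respectively, and compute a rank factorization of $\mathbf K'$.
>
> *Step 3.* Evaluate each $\mathcal Q_{\mathbf K'}$ by filtering, and sum (4) along $e$. Combine the three maps to obtain $\hat l_t=\mathcal Q_{\mathbf M_t}$.
>
> *Step 4.* If $s>0$, draw independent $\mathbf a_1,\dots,\mathbf a_s\sim\mathcal N(\mathbf 0,\mathbf G_t^{-1})$ and put $\mathbf b_i=\mathbf a_i-\mathbf M_t\mathbf G_t\mathbf a_i$. Add $s^{-1}\sum_i(\mathbf a_i^T\mathbf x_{t,z})(\mathbf b_i^T\mathbf x_{t,z})$ to $\hat l_t(z)$.
>
> **Output:** The map $\hat l_t$ and the coefficients of all sub-models.

## 4 Theoretical results

Our main theorem requires no bound on the condition number and allows any ordering of the lags.

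**Theorem 1 (Exact Leverage Scores).** *In the setting of Section 2, suppose that $\mathbf G$ is nonsingular.*

*(a) Fix $\alpha>\alpha_0$, for example $\alpha=0.815$. For any $t\in[d]$, Algorithm 1 returns exactly the scores $l_t(z)$ for all $z\in\Omega$, together with $\boldsymbol\beta_1,\dots,\boldsymbol\beta_d$ and the auxiliary regression coefficients. It is deterministic and takes*

$$O\bigl(Nd^{\alpha}+d^{C}\bigr)$$

*operations, where $C$ and the implied constant depend only on $\alpha$.*

*(b) All maps $l_1,\dots,l_d$ and all these coefficients can be computed exactly and deterministically in $O(Nd\log d+d^\omega)$ operations.*

Part (b) is a short consequence of (2) and standard tools. It gives the whole output of Huang et al. (2025) without error, and it reduces their leading term from $Nd^2$ to $Nd\log d$.

Part (a) is the substantive statement. When $N\ge d^C$, its cost is polynomially smaller than $Nd$. In that range it is also smaller than the cost $N/\varepsilon^2$ of random projection whenever $\varepsilon\le d^{-0.41}$. Random projection remains faster at coarse accuracy.

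For Algorithm 2, define the boundary effects

$$
\theta_t^H=\|\mathbf G_t^{-1/2}\mathbf H_t\mathbf G_t^{-1/2}\|,\qquad
\theta_t^V=\|\mathbf G_t^{-1/2}\mathbf V_t\mathbf G_t^{-1/2}\|,\qquad
\theta_t=\min\{1,\,2\theta_t^H\theta_t^V\}.
$$

Also let

$$\rho_t=\max_{e\in\{e_1,e_2\}}|\{u\in L_t:u+e\notin L_t\}|,$$

the larger of the numbers of horizontal and vertical runs in $L_t$. If the full or causal support is listed row by row or column by column, then $\rho_t\le2\max(p,q)+2$ for every $t$.

**Theorem 2 (Relative Errors for Boundary-corrected Scores).** *Suppose that $\mathbf G$ is nonsingular, and fix $t\in[d]$. Algorithm 2 takes*

$$O\bigl(N(p+q+\rho_t+s)\log d+d^\omega\bigr)$$

*operations and returns exact coefficients. Its scores satisfy the following bounds.*

*(a) If $s=0$, then $|\hat l_t(z)-l_t(z)|\le\theta_t\,l_t(z)$ for all $z\in\Omega$.*

*(b) If $0<\delta<1$ and $\log(2N/\delta)\le s\le d$, then with probability at least $1-\delta$,*

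$$
|\hat l_t(z)-l_t(z)|\le4\theta_t\sqrt{\frac{\log(2N/\delta)}{s}}\;l_t(z)\qquad\text{for all }z\in\Omega.
$$

For $p\asymp q$, the orderings just mentioned and $s=0$, the cost is $O(N\sqrt d\log d+d^\omega)$. If the first and last $2q$ columns of the image vanish, then $\mathbf H=\mathbf 0$ and the scores are exact. The same holds if the first and last $2p$ rows vanish. The last theorem bounds the error for Gaussian images.

**Theorem 3 (Gaussian Images).** *There is an absolute constant $c$ with the following property. Let the image be a centered Gaussian vector whose covariance eigenvalues lie in $[f_-,f_+]$, where $f_->0$, and put $\chi=f_+/f_-$. Suppose that $0<\delta<1$ and*

$$\min\{m/p,\;n/q\}\ge c\,\chi\log(d/\delta).$$

*Then, with probability at least $1-\delta$, the matrix $\mathbf G$ is nonsingular and*

$$\theta_t\le c\,\chi^2\,d/N\qquad\text{for all }t\in[d].$$

Consider, for example, a stationary 2D AR field with Gaussian white noise of variance $\sigma^2$ and $\sum_u|\phi_u|\le\varphi<1$. Its spectral density lies between $\sigma^2(1+\varphi)^{-2}$ and $\sigma^2(1-\varphi)^{-2}$, and so do the covariance eigenvalues. We may therefore take $\chi=(1+\varphi)^2/(1-\varphi)^2$. For fixed $\varphi$, the deterministic version of Algorithm 2 has relative error $O(d/N)$ with high probability. The error falls as the image grows, with no increase in the work per pixel.

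## 5 Discussion

The errors in Theorem 1 of Huang et al. (2025) can be removed while the cost is reduced. For large images, a single exact map can even be computed in polynomially fewer than $Nd$ operations.

These are results about arithmetic complexity. We have not analyzed rounding errors or run experiments. The constant $C$ comes from (F3) and should be expected to be large, so Algorithm 1 is of theoretical interest. Algorithm 2 and Theorem 1(b), with $\omega=3$, need only FFTs and ordinary matrix factorizations.

We do not claim that $\alpha_0$ is optimal. In particular, we do not know whether the leading term $N\sqrt d$ can be attained with zero error for arbitrary image boundaries.

## Appendix: Proofs

### A.1 Gram matrices

**Lemma 1.** *The matrices $\mathbf G,\mathbf H,\mathbf V$ and the vector $\mathbf r$ can be computed in $O(N(p+q)\log d+d^2)$ operations. For each fixed $\eta>0$, they can also be computed in $O(Nd^{1/2+\eta})+d^{O(1)}$ operations.*

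*Proof.* Let $B=B_1\times B_2$ be a rectangle with sides $O(m)$ and $O(n)$. Put

$$
\Phi_u(h)=\sum_{z\in B+u}y_zy_{z+h},\qquad u\in W,\quad h\in W+W.
$$

For $B=\Omega$, we have $G(u,v)=\Phi_u(v-u)$ and $r(u)=\Phi_0(u)$. The rectangles $I_1\times\{1-q,\dots,n+q\}$ and $\{1-p,\dots,m+p\}\times I_2$ give $\mathbf G+\mathbf H$ and $\mathbf G+\mathbf V$ in the same way. It is therefore enough to compute every $\Phi_u$.

By (F1), $\Phi_0$ costs $O(N\log d)$. The difference $\Phi_{u+e_1}-\Phi_u$ is a signed sum over two horizontal segments, and it costs $O(pn\log d)=O(N\log d)$. Likewise, $\Phi_{u+e_2}-\Phi_u$ costs $O(qm\log d)=O(N\log d)$. Hence the $\Phi_u$ with $u$ on the two axes cost $O(N(p+q)\log d)$ in total.

For each $h$, the mixed difference

$$\Phi_{u+e_1+e_2}(h)-\Phi_{u+e_1}(h)-\Phi_{u+e_2}(h)+\Phi_u(h)$$

is a signed sum of four pixel products, one for each corner of the rectangle. Working outward from the axes gives all remaining values in $O(d^2)$ operations. This proves the first bound.

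For the second bound, assume by symmetry that $p\le q$, so that $p\le\sqrt d$. The steps along $e_1$ cost $O(Np\log d)$. The steps along $e_2$ require the sums

$$\sum_{i\in B_1}y_{(i,j)}\,y_{(i+h_1,\,j+h_2)},$$

with $j$ in two intervals of length $O(q)$. For each of the $4p+1$ values of $h_1$, these sums are entries of two matrix products with dimensions $O(q),O(m),O(q)$. By (F3), their total cost is $O(pmq^{1+\eta})+d^{O(1)}$. Since $mq\le N$ and $q\le d$, the second bound follows. ∎

### A.2 Proof of Proposition 1

Put

$$
h=\lceil\alpha_0\log_2D\rceil,\qquad J=D/2^h,\qquad c_0=\frac{1+2^{-1/2}}2 .
$$

Since $D$ is a power of two and $\alpha_0<1$, the number $J$ is a positive integer and a power of two. It satisfies the stated bounds. Moreover, $2^{1/\alpha_0}=8-4\sqrt2=2/c_0$. Hence $D\le2^{h/\alpha_0}=(2/c_0)^h$, which gives

$$
Jc_0^{\,h}\le1. \tag{6}
$$

We need two combinatorial lemmas.

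**Lemma 2.** *In $D^{O(1)}$ operations one can find $h$-element sets $S_1,\dots,S_J\subset[2h]$ with*

$$\sum_{i\ne i'}2^{-|S_{i'}\setminus S_i|}\le2h+1.$$

*Proof.* Fix an $h$-element set $S'$, and let $S$ be a uniformly random $h$-element set. Then

$$
\mathbb E\,2^{-|S\setminus S'|}
=\binom{2h}{h}^{-1}\sum_k\binom hk^2 2^{-k}
\le\frac{2h+1}{4^h}\Bigl(\sum_k\binom hk2^{-k/2}\Bigr)^2
=(2h+1)\,c_0^{2h}.
$$

Choose the sets one at a time, letting $S_i$ minimize $\sum_{i'<i}2^{-|S_i\setminus S_{i'}|}$. There are at most $4^h\le D^2$ candidates. The minimum is at most the mean, and hence at most $(i-1)(2h+1)c_0^{2h}$.

Sets of equal size satisfy $|S\setminus S'|=|S'\setminus S|$. The sum over ordered pairs is therefore at most $J^2(2h+1)c_0^{2h}$, and (6) completes the proof. ∎

**Lemma 3.** *Let $k=\lceil\sqrt{\log_2J}\rceil+3$. In $D^{O(1)}$ operations one can find points $\sigma_i$ and $\nu_{ij}$ in $\{0,\dots,2^k-1\}^k$, for $i,j\in[J]$, such that*

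$$
\sigma_i+\nu_{ij}-\nu_{ij'}=\sigma_{i''}\quad\Longleftrightarrow\quad i=i''\text{ and }j=j'.
$$

*Proof.* The cube has $2^{k^2}$ points. The inner product of two of its points takes at most $k4^k\le2^{3k}$ values, and $2^{k^2-3k}\ge J$.

By the pigeonhole principle, there are $J$ distinct points $\sigma_i$ of equal norm. For each $i$, there are also $J$ distinct points $\nu_{ij}$ that have the same inner product with $\sigma_i$. All these points can be found by enumeration.

Suppose that the equation holds. The vector $\nu_{ij}-\nu_{ij'}$ is orthogonal to $\sigma_i$, so

$$\|\sigma_{i''}\|^2=\|\sigma_i\|^2+\|\nu_{ij}-\nu_{ij'}\|^2.$$

This forces $j=j'$, and then $i=i''$. The converse is immediate. ∎

We now construct the products in Proposition 1.

*Splitting into cosets.* Choose a subgroup $\Gamma_0\subseteq\Gamma$ of order $J$, and use its elements as the indices $j$ in Lemma 3. Let $\xi_a$, for $a\in\{0,1\}^h$, be representatives of its $2^h$ cosets. For $i\in[J]$, $a,b\in\{0,1\}^h$ and $g\in\Gamma_0$, put

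$$
c_i(a,b,g)=\sum_{j\in\Gamma_0}\mu(\xi_a+j,\;\xi_b+g-j)\;w_i(\xi_a+j)\;w_i(\xi_b+g-j). \tag{7}
$$

Each pair $(\xi,\xi')\in\Gamma^2$ equals $(\xi_a+j,\xi_b+g-j)$ for exactly one $(a,b,g,j)$. Thus $c_i(\gamma)$ is the sum of the terms (7) with $\xi_a+\xi_b+g=\gamma$. It suffices to express all terms (7) as linear combinations of $R$ products of two linear forms in $\mathbf w$.

*Arranging the inputs.* For $\pi\in\{0,1\}^{2h}$, let $a_i(\pi)$ be the substring of $\pi$ on $S_i$, and let $b_i(\pi)$ be the substring on the complement of $S_i$. For each $i$, the map $\pi\mapsto(a_i(\pi),b_i(\pi))$ is a bijection onto $\{0,1\}^h\times\{0,1\}^h$.

For $i\ne i'$, the pair $(a_i(\pi),b_{i'}(\pi))$ does not depend on the bits in $S_{i'}\setminus S_i$. It therefore takes at most $4^h2^{-|S_{i'}\setminus S_i|}$ values.

*Correction products.* Call $w_i(\xi)\,w_{i'}(\xi')$ a correction product if $i\ne i'$ and, for some $\pi$,

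$$
\xi\in\xi_{a_i(\pi)}+\Gamma_0,\qquad \xi'\in\xi_{b_{i'}(\pi)}+\Gamma_0 .
$$

By Lemma 2, the number of correction products is at most

$$
J^2\,4^h\sum_{i\ne i'}2^{-|S_{i'}\setminus S_i|}\le(2h+1)D^2. \tag{8}
$$

*Main products.* Fix $\pi$ and $g$, and abbreviate $a_i=a_i(\pi)$ and $b_i=b_i(\pi)$. Define the linear forms

$$
U_{ij}=\mu(\xi_{a_i}+j,\;\xi_{b_i}+g-j)\,w_i(\xi_{a_i}+j),\qquad
U'_{ij}=w_i(\xi_{b_i}+g-j).
$$

Consider the following product of Laurent polynomials in $X=(X_1,\dots,X_k)$:

$$
\Bigl(\sum_{i,j}U_{ij}X^{\nu_{ij}}\Bigr)\Bigl(\sum_{i',j'}U'_{i'j'}X^{\sigma_{i'}-\nu_{i'j'}}\Bigr). \tag{9}
$$

We examine the coefficient of $X^{\sigma_{i''}}$. By Lemma 3, the terms with $i=i'$ contribute exactly

$$\sum_jU_{i''j}U'_{i''j}=c_{i''}(a_{i''},b_{i''},g).$$

Every term with $i\ne i'$ is a known constant times a correction product, whatever the value of $g$. Hence $c_{i''}(a_{i''},b_{i''},g)$ equals a coefficient of (9) minus a known linear combination of correction products. As $\pi$, $g$ and $i''$ vary, we obtain every term (7).

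In each variable, the exponents of (9) lie strictly between $-2^k$ and $2^{k+1}$. They are therefore distinct modulo $2^{k+2}$. By Fourier inversion, the coefficients of (9) are linear combinations of its values at the $2^{k(k+2)}$ points whose coordinates are $2^{k+2}$-th roots of unity. Each value is a product of two linear forms in $\mathbf w$.

There are $4^hJ$ pairs $(\pi,g)$, and $J\le2^{k(k+2)}\le J\,2^{O(\sqrt{\log D})}$. Since $4^hJ^2=D^2$, the number of main products lies between $D^2$ and $D^2\,2^{O(\sqrt{\log D})}$. Together with (8), this gives the bounds on $R$.

*The matrices.* The rows of $\mathbf A$ and $\mathbf B$ list the two factors of each main or correction product. The rows of $\mathbf C$ list the linear combinations just described. All entries are obtained by enumerating index sets of size $D^{O(1)}$. ∎

### A.3 Proof of Theorem 1

(a) Exactness follows from (2), (3) and Proposition 1. To bound the cost, let $\eta=(\alpha-\alpha_0)/3$.

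By Lemma 1 and (F2), Step 1 costs $O(Nd^{1/2+\eta})+d^{O(1)}$, and $1/2+\eta<\alpha$. Step 2 costs $d^{O(1)}$. Steps 3 and 5 cost $O(N\log d)+d^{O(1)}$.

The matrix $\mathbf Z$ has $B=O(N/(JD)+1)$ columns. Step 4 consists of $BR$ entrywise products and three matrix products with dimensions $JD$, $R$ and $B$. Since $JD\le D^2\le R$, (F3) bounds its cost by

$$
O(BRD^{2\eta})+D^{O(1)}
\le N\,\frac DJ\,D^{2\eta}\,2^{O(\sqrt{\log D})}+D^{O(1)}
=O\bigl(ND^{\alpha_0+3\eta}\bigr)+D^{O(1)}.
$$

The exponents in the additive terms depend only on $\eta$. Since $D=\Theta(d)$, part (a) follows.

(b) Since $p+q=O(d)$, Lemma 1 and (F2) give $\mathbf G,\mathbf r,\mathbf F,\boldsymbol\Lambda$ in $O(Nd\log d+d^\omega)$ operations. Each of the $d$ steps of (2) needs one filtered image and $O(N+d)$ further operations. The claim follows from (F1). ∎

### A.4 Proof of Proposition 2

Changing the summation indices gives

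$$\mathcal Q_{\mathbf K}(z-e)=\sum_{u,v}K(u+e,v+e)\,y_{z+u}\,y_{z+v},$$

which proves the identity in (4).

If $S'$ is empty, the rank bound is immediate. Otherwise, let

$$\mathbf T_0=(T(u,v))_{u,v\in S'},\qquad \mathbf T_1=(T(u+e,v+e))_{u,v\in S'}.$$

Each is a principal submatrix of $\mathbf T$ obtained by deleting $|S\setminus S'|$ indices.

By the block inverse formula, $\mathbf K$ differs from the zero extension of $\mathbf T_0^{-1}$ by a matrix of rank at most $|S\setminus S'|$. The same holds for $(K(u+e,v+e))_{u,v}$ and the zero extension of $\mathbf T_1^{-1}$. Finally,

$$\mathbf T_0^{-1}-\mathbf T_1^{-1}=\mathbf T_0^{-1}(\mathbf T_1-\mathbf T_0)\mathbf T_1^{-1}$$

has rank $k$. Adding the three ranks gives the bound. ∎

### A.5 Proof of Theorem 2

*Cost.* The three matrices inverted in (5) are sums of $\mathbf x_{t,z}\mathbf x_{t,z}^T$ over $I_1\times\mathbb Z$, over $\mathbb Z\times I_2$, and over the union of these two sets. Shifting both lags by $e$ has the same effect as shifting the set of centers by $e$.

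The first set is invariant under $e_2$ and the second under $e_1$. For these two, $k=0$ in Proposition 2.

The union differs from its shift by $e_2$ only on $I_1^c\times\{q+1,\,n-q+1\}$. A window that meets the image is centered in one of the rows $1-p,\dots,m+p$, and exactly $4p$ of these rows lie outside $I_1$. Thus $k\le8p$ for the third matrix.

Each $\mathbf K'$ therefore has rank $O(\rho_t+p)$. It has at most $2d$ nonzero rows and columns, so (F2) factors it in $O(d^\omega)$ operations. The sliding form of a rank-one matrix is the product of two filtered images, which costs $O(N\log d)$ by (F1). Since $\mathcal Q_{\mathbf K}(z)=0$ when the window at $z$ misses the image, (4) can be summed from zero in $O(N)$ operations.

Step 1 is covered by Lemma 1 and (F2). The probes are obtained by applying $\mathbf F_t\boldsymbol\Lambda_t^{-1/2}$ to standard Gaussian vectors. Since $s\le d$, Step 4 costs $O(d^\omega+sN\log d)$. The coefficients are exact by (2).

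*Part (a).* Let $\bar{\mathbf H}=\mathbf G_t^{-1/2}\mathbf H_t\mathbf G_t^{-1/2}$, and define $\bar{\mathbf V}$ in the same way. Both matrices are positive semidefinite. For $a,b\in[0,1]$, put

$$\mathbf R(a,b)=(\mathbf I+a\bar{\mathbf H}+b\bar{\mathbf V})^{-1},$$

so that $\mathbf 0\preceq\mathbf R\preceq\mathbf I$. Then

$$
\mathbf E:=\mathbf I-\mathbf G_t^{1/2}\mathbf M_t\mathbf G_t^{1/2}
=[\mathbf R(0,0)-\mathbf R(1,0)]-[\mathbf R(0,1)-\mathbf R(1,1)].
$$

Each bracket lies between $\mathbf 0$ and $\mathbf I$, so $\|\mathbf E\|\le1$. Also,

$$
\mathbf E=\int_0^1\!\!\int_0^1\partial_a\partial_b\mathbf R\;da\,db
=\int_0^1\!\!\int_0^1\bigl(\mathbf R\bar{\mathbf H}\mathbf R\bar{\mathbf V}\mathbf R+\mathbf R\bar{\mathbf V}\mathbf R\bar{\mathbf H}\mathbf R\bigr)\,da\,db,
$$

so $\|\mathbf E\|\le2\theta_t^H\theta_t^V$. Hence $\|\mathbf E\|\le\theta_t$.

For $\mathbf v=\mathbf G_t^{-1/2}\mathbf x_{t,z}$, we have $l_t(z)=\|\mathbf v\|^2$ and $l_t(z)-\mathcal Q_{\mathbf M_t}(z)=\mathbf v^T\mathbf E\mathbf v$. This proves (a).

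*Part (b).* The vectors $\boldsymbol\zeta_i=\mathbf G_t^{1/2}\mathbf a_i$ are independent standard Gaussian vectors, and $\mathbf G_t^{1/2}\mathbf b_i=\mathbf E\boldsymbol\zeta_i$. Hence

$$
(\mathbf a_i^T\mathbf x_{t,z})(\mathbf b_i^T\mathbf x_{t,z})=\boldsymbol\zeta_i^T\mathbf S\boldsymbol\zeta_i,\qquad
\mathbf S=\tfrac12(\mathbf v\mathbf v^T\mathbf E+\mathbf E\mathbf v\mathbf v^T).
$$

Here $\operatorname{tr}\mathbf S=l_t(z)-\mathcal Q_{\mathbf M_t}(z)$ and $\|\mathbf S\|\le\|\mathbf S\|_F\le\theta_tl_t(z)$.

Apply (F4) to the block diagonal matrix with $s$ blocks $\mathbf S/s$, taking $\tau=\log(2N/\delta)\le s$. With probability at least $1-\delta/N$,

$$
|\hat l_t(z)-l_t(z)|\le2\theta_tl_t(z)\bigl(\sqrt{\tau/s}+\tau/s\bigr)\le4\theta_tl_t(z)\sqrt{\tau/s}.
$$

A union bound over $\Omega$ completes the proof. ∎

### A.6 Proof of Theorem 3

Put $\tau=\log(d/\delta)\ge1$. The constants $c_1,c_2,\dots$ below are absolute.

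For a set $B$ of pixels, let $\mathbf T(B)$ be the sum $\sum_{z\in\mathbb Z^2}\mathbf x_z\mathbf x_z^T$, formed after all pixels outside $B$ are set to zero. For a unit vector $\mathbf a$,

$$
\mathbf a^T\mathbf T(B)\mathbf a=\sum_z\Bigl(\sum_{u\in L:\,z+u\in B}a_u\,y_{z+u}\Bigr)^2,
\qquad
\sum_z\;\sum_{u\in L:\,z+u\in B}a_u^2=|B|.
$$

The bounds on the covariance therefore give

$$
f_-|B|\,\mathbf I\preceq\mathbb E\,\mathbf T(B)\preceq f_+|B|\,\mathbf I. \tag{10}
$$

The $(u,v)$ entry of $\mathbf T(B)-\mathbb E\,\mathbf T(B)$ is $\Delta_{v-u}$, where

$$
\Delta_h=\Delta_{-h}=\sum_{z:\;z,\,z+h\in B}\bigl(y_zy_{z+h}-\mathbb E\,y_zy_{z+h}\bigr),\qquad h\in W+W.
$$

This matrix is a principal submatrix of the circulant matrix on $\mathbb Z_{4p+1}\times\mathbb Z_{4q+1}$ generated by $\Delta$. The circulant has $|W+W|\le16d$ eigenvalues, each of the form $\sum_h\Delta_h\cos(\xi\cdot h)$ for a frequency $\xi$.

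Each eigenvalue is a centered quadratic form in the pixels of $B$. The matrix of this form is symmetric, with entries $\cos(\xi\cdot(z'-z))\,\mathbf 1\{z'-z\in W+W\}$. Its spectral norm is at most $16d$, and its squared Frobenius norm is at most $16d|B|$. Rewriting the form in standard Gaussian variables multiplies the spectral and Frobenius norms by at most $f_+$. By (F4) and a union bound, with probability at least $1-\delta/3$,

$$
\|\mathbf T(B)-\mathbb E\,\mathbf T(B)\|\le c_1f_+\bigl(\sqrt{|B|\,d\tau}+d\tau\bigr). \tag{11}
$$

Apply (10) and (11) to three sets: the whole image $B_0$, its first and last $2q$ columns $B_H$, and its first and last $2p$ rows $B_V$. All three bounds hold with probability at least $1-\delta$.

A window centered in a column outside $I_2$ meets the image only in $B_H$. A window centered in a row outside $I_1$ meets it only in $B_V$. Hence

$$
\mathbf H\preceq\mathbf T(B_H),\qquad
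\mathbf V\preceq\mathbf T(B_V),\qquad
\mathbf G\succeq\mathbf T(B_0)-\mathbf T(B_H)-\mathbf T(B_V).
$$

We have $|B_H|\le4qm$ and $|B_V|\le4pn$. For $c\ge1$, the hypothesis gives $d\tau\le9pq\tau\le9\min(qm,pn)$. It follows that

$$\|\mathbf T(B_H)\|\le c_2f_+qm,\qquad\|\mathbf T(B_V)\|\le c_2f_+pn.$$

The hypothesis also gives $\max(qm,pn)\le N/(c\chi)$ and $d\tau\le9N/(c\chi)^2$. For sufficiently large $c$, we conclude that

$$
\lambda_{\min}(\mathbf G)\ge f_-N-\frac{c_3f_+N}{c\chi}\ge\frac{f_-N}2 .
$$

Thus $\mathbf G$ is nonsingular, and

$$\mathbf H\preceq\frac{2c_2\chi q}{n}\,\mathbf G,\qquad\mathbf V\preceq\frac{2c_2\chi p}{m}\,\mathbf G.$$

These inequalities pass to every leading block. For all $t$,

$$
\theta_t\le2\theta_t^H\theta_t^V\le8c_2^2\,\chi^2\,\frac{pq}{N}\le8c_2^2\,\chi^2\,\frac dN .
$$

Taking $c\ge8c_2^2$ proves the theorem. ∎
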